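# EXPECTED PRODUCTS OF MARKOVIAN RANDOM MATRICES WITH SMALL STEP SIZE: AN ELEMENTARY PROOF OF MOUSTAKIDES' THEOREMS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short proof of Moustakides' decomposition and approximation theorems for expected products of random matrices. The assumptions are the original ones: a stationary, geometrically ergodic Markov process, a conditional moment bound on the possibly unbounded matrices, and a small step size. One change of variables, built from the Poisson equation, separates the slow and fast parts of the product, and a binomial estimate controls the powers of both. No resolvents or analytic perturbation theory are needed. The $o(1)$ error factor of the approximation theorem improves to the order of the step size, which is sharp. In the decomposition theorem, eigenvalues that split from a multiple eigenvalue are treated as a group, and an example shows that this is necessary.

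**Key words:** adaptive algorithms; products of random matrices; geometric ergodicity; similar operators

## 1. INTRODUCTION

Adaptive algorithms estimate an unknown, possibly time varying, vector $W_n$ of length $N$ from observations

$$y_n=X_n^tW_n+w_n \tag{1}$$

where $X_n$ is the input and $w_n$ is noise. LMS and many of its relatives take the form

$$\hat W_{n+1}=\hat W_n+\mu(y_n-X_n^t\hat W_n)Z_n \tag{2}$$

with gain vector $Z_n$ and step size $\mu>0$. The moments of the estimation error are governed by expected products of dependent random matrices. For small $\mu$ one would like to replace these products by powers of a constant matrix.

Moustakides¹ justified this replacement for data driven by a geometrically ergodic Markov process,² without assuming that the data are bounded. His main result has two parts. Theorem 1 of Reference 1 decomposes the operator that generates the expected products into a finite dimensional part and a rapidly decaying part. Theorem 2 approximates the powers of this operator uniformly in time. The proof draws on Kato's theory³ for the separation of spectra, holomorphic families of operators and the perturbation of a semisimple eigenvalue. It ends with a term by term comparison of two Jordan expansions.

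Related work often takes a similar route. Delyon and Juditsky⁴ perturb the transition operator to obtain exponential convergence of matrix products. Huang, Kontoyiannis and Meyn⁵ give a spectral decomposition for bounded matrices whose mean has distinct eigenvalues. Hu and Syed⁶ apply eigenvalue perturbation to finite state chains. A probabilistic alternative is the block argument of Durmus *et al.*,⁷ which works under a super-Lyapunov drift condition and allows decreasing step sizes. Their stability theorem bounds moments of the norm of the product, a conclusion different from the two considered here.

In this paper we prove both theorems using only the contraction principle, geometric series and linear algebra. We reduce the operator to two diagonal blocks by a similarity close to the identity, and read the assertions from this form. The approximation theorem then needs no information on perturbed eigenvalues, eigenprojections or eigennilpotents. The whole proof consists of the elementary relations of Section 2.1 and Appendix A.

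The tools are classical. Lemma 1 is a bounded-operator case of Friedrichs' method of similar operators,⁸ as developed by Baskakov and co-workers (compare Reference 9, Theorem 3.1). Similar transformations decouple singularly perturbed systems¹⁰ and give long time approximations of quantum evolutions.¹¹ Lemma 2 is a discrete version of the usual estimate for bounded perturbations of a semigroup. The Poisson equation is a standard device in stochastic approximation,¹² and separating eigenvalues in two stages goes back to Kato's reduction process (Reference 3, Chapter II). Our contribution is the short proof obtained by combining these ideas. Both lemmas are proved in full.

## 2. ANALYSIS OF PRODUCTS OF RANDOM MATRICES

Let $\{\xi_n\}$ be a stationary Markov process and let $\mathbf T_1(\xi),\dots,\mathbf T_r(\xi)$ be measurable $K\times K$ matrix functions. We study

$$\mathbf U_n(\mu)=\Big[\mathbf I+\sum_{l=1}^r\mu^l\mathbf T_l(\xi_1)\Big]\cdots\Big[\mathbf I+\sum_{l=1}^r\mu^l\mathbf T_l(\xi_n)\Big] \tag{3}$$

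### 2.1. Assumptions and definitions

Write $\mathbb E$ for the steady state expectation and $\mathbb E_\xi$ for the expectation given $\xi_0=\xi$. The assumptions are those of Reference 1.

**𝒜1.** There are a measurable function $V\ge1$ with $\mathbb E\{V(\xi_1)\}<\infty$ and constants $R$ and $0\le\rho<1$ such that, for all measurable $g$ with $|g|\le V$, all $\xi$ and all $n\ge1$,

$$|\mathbb E_\xi\{g(\xi_n)\}-\mathbb E\{g(\xi_n)\}|\le R\rho^nV(\xi) \tag{4}$$

**𝒜2.** There is a constant $c$ such that, for all $\xi$,

$$\mathbb E_\xi\{\|\mathbf T_l(\xi_1)\|V(\xi_1)\}\le cV(\xi),\qquad l=1,\dots,r \tag{5}$$

We may take $\rho>0$. The choice of matrix norm affects only $c$, and we use the norm induced by the Euclidean one.

Let $\mathscr L_V^\infty$ be the Banach space of measurable $\mathbb C^K$-valued functions with $\|G\|_V=\sup_\xi\|G(\xi)\|/V(\xi)<\infty$. The induced operator norm is also written $\|\cdot\|_V$. The symbol $O(x)$ denotes a scalar, matrix or operator of norm at most $Cx$ for all small $\mu$, where **$C$ depends on neither $\mu$ nor $n$**.

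Define the operators

$$\mathscr PG=\mathbb E\{G(\xi_1)\},\qquad \mathscr TG(\xi)=\mathbb E_\xi\{G(\xi_1)\},\qquad \mathscr T^{(l)}G(\xi)=\mathbb E_\xi\{\mathbf T_l(\xi_1)G(\xi_1)\} \tag{6}$$

The first two are bounded by 𝒜1 and the others by 𝒜2. With $\mathscr T(\mu)=\mathscr T+\sum_l\mu^l\mathscr T^{(l)}$, the Markov property gives

$$\mathbb E_\xi\{\mathbf U_n(\mu)G(\xi_n)\}=\mathscr T(\mu)^nG(\xi) \tag{7}$$

Constant matrices act pointwise on $\mathscr L_V^\infty$ and commute with $\mathscr P$. Put $\mathbf T=\mathbb E\{\mathbf T_1(\xi_1)\}$. The proof uses three relations:

$$\mathscr P^2=\mathscr P\mathscr T=\mathscr T\mathscr P=\mathscr P \tag{8}$$

$$\|\mathscr T^n-\mathscr P\|_V\le R\rho^n,\qquad n\ge0 \tag{9}$$

$$\mathscr T(\mu)=\mathscr T+\mu\mathscr B,\qquad \mathscr B=O(1),\qquad \mathscr P\mathscr B\mathscr P=\mathbf T\mathscr P+O(\mu) \tag{10}$$

Relations (8) and (10) follow from stationarity, with $\mathscr B=\sum_l\mu^{l-1}\mathscr T^{(l)}$. For (9), apply (4) to $g=\operatorname{Re}(u^*G)$, where $u$ is any unit vector and $\|G\|_V\le1$. We enlarge $R$ so that $R\ge1$ and the case $n=0$ is included.

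The range of $\mathscr P$ is the space of constant functions. Hence every operator $\mathscr P\mathscr X\mathscr P$ equals $\mathbf M\mathscr P$ for a unique matrix $\mathbf M$. Since $\mathbf M\mapsto\|\mathbf M\mathscr P\|_V$ is a norm on matrices, estimates pass freely between $\mathbf M$ and $\mathbf M\mathscr P$.

Finally, let $\lambda_1,\dots,\lambda_s$ be the distinct eigenvalues of $\mathbf T$, with algebraic multiplicities $m_i$, eigenprojections $\mathbf P_i$ and eigennilpotents $\mathbf D_i=(\mathbf T-\lambda_i\mathbf I)\mathbf P_i$. Thus $\mathbf D_i^{m_i}=0$.

### 2.2. Decomposition of $\mathscr T(\mu)^n$

We begin with the decomposition theorem.

***Theorem 1***

Assume 𝒜1 and 𝒜2, and fix $\bar\rho\in(\rho,1)$. For small enough $\mu$ there are operators $\mathscr F(\mu)$ and $\mathscr H(\mu)$ such that, for all $n\ge1$,

$$\mathscr T(\mu)^n=\mathscr F(\mu)^n+\mathscr H(\mu)^n,\qquad \mathscr H(\mu)^n=O(\bar\rho^{\,n}) \tag{11}$$

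The operator $\mathscr F(\mu)$ has rank $K$. Its non-zero eigenvalues form $s$ disjoint groups, of total multiplicities $m_1,\dots,m_s$. Let $f_i(\mu)$ be any member of the $i$th group, let $\mathscr P_i(\mu)$ be the sum of the eigenprojections of that group, and put $\mathscr D_i(\mu)=[\mathscr F(\mu)-f_i(\mu)]\mathscr P_i(\mu)$. Then also $\mathscr D_i(\mu)=[\mathscr T(\mu)-f_i(\mu)]\mathscr P_i(\mu)$ and, for every fixed $k\ge1$,

$$f_i(\mu)=1+\mu\lambda_i+O(\mu^{1+1/m_i}) \tag{12}$$

$$\mathscr P_i(\mu)=\mathbf P_i\mathscr P+O(\mu) \tag{13}$$

$$\mathscr D_i(\mu)^k=\mu^k\mathbf D_i^k\mathscr P+O(\mu^{k+1/m_i}) \tag{14}$$

*Proof.* See Appendix A. □

*Comments.* The wording of Reference 1 assigns a single eigenvalue $f_i(\mu)$ to each $\lambda_i$. Whenever this is the case, $\mathscr P_i(\mu)$ and $\mathscr D_i(\mu)$ are its eigenprojection and eigennilpotent, and Theorem 1 is the original statement with explicit error orders. A multiple eigenvalue can, however, split. The statement must then refer to groups, as do the results of Kato on which it was based. Section 3.1 shows that (13) can fail for the individual eigenprojections.

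We turn to the approximation theorem.

***Theorem 2***

Assume 𝒜1 and 𝒜2. Let $\mathbf F(\mu)=\mathbf I+\mu\mathbf T+\mu^2\mathbf T'$, where $\mathbf T'$ is any constant matrix, and fix any real $\alpha<-\max_i\operatorname{Re}\lambda_i$. Then, for small enough $\mu$ and all $n\ge0$,

$$\mathscr T(\mu)^n=\mathbf F(\mu)^n\mathscr P+(\mathscr T^n-\mathscr P)+(1-\mu\alpha)^nO(\mu) \tag{15}$$

In particular, by (8) and (9),

$$\mathscr T(\mu)^n=\mathbf F(\mu)^n\mathscr P+(1-\mu\alpha)^nO(\mu)+\rho^nO(1) \tag{16}$$

$$\mathscr P\mathscr T(\mu)^n=\mathbf F(\mu)^n\mathscr P+(1-\mu\alpha)^n\mathscr P\,O(\mu) \tag{17}$$

*Proof.* See Appendix A. □

*Comments.* Reference 1 assumes that all $\lambda_i$ have negative real parts. We can then choose $\alpha>0$, and (16), (17) give relations (18), (19) of that paper with $O(\mu)$ in place of $o(1)$.

***Corollary 1***

Under 𝒜1 and 𝒜2,

$$\lim_{n\to\infty}\|\mathscr T(\mu)^n\|_V^{1/n}=1+\mu\max_i\operatorname{Re}\lambda_i+o(\mu) \tag{18}$$

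*Proof.* By (12), the right hand side is the spectral radius of the finite rank operator $\mathscr F(\mu)$. For small $\mu$ it exceeds $\bar\rho$, so the term $\mathscr H(\mu)^n$ in (11) does not affect the limit. □

## 3. EXAMPLES

Two examples explain the form of the statements. Both satisfy 𝒜1 and 𝒜2 with $V=1$.

### 3.1. Splitting of a multiple eigenvalue

Let the state space be a single point, let $K=r=2$, and take

$$\mathbf T_1=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad \mathbf T_2=\begin{bmatrix}0&0\\1&0\end{bmatrix}$$

Here $s=1$, but $\mathscr F(\mu)=\mathscr T(\mu)$ has the two eigenvalues $1-\mu\pm\mu^{3/2}$. Their eigenprojections are

$$\frac12\begin{bmatrix}1&\pm\mu^{-1/2}\\ \pm\mu^{1/2}&1\end{bmatrix} \tag{19}$$

Each is unbounded as $\mu\to0$, while their sum satisfies (13).

### 3.2. Order of the error

Let the $\xi_n$ be independent and uniform on $\{-1,1\}$. Take $K=r=1$, $\mathbf T_1(\xi)=\xi-1$ and $G(\xi)=\xi$. For $n\ge1$ the first two terms on the right of (15) annihilate $G$, whereas $\mathscr T(\mu)^nG=\mu(1-\mu)^{n-1}$. Thus $O(\mu)$ cannot be replaced by $o(\mu)$ in (15), whatever the choice of $\mathbf T'$.

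## 4. APPLICATION TO ADAPTIVE ALGORITHMS

For completeness we derive the consequences for algorithm (2). This section is not used in the proofs of Theorems 1 and 2. Besides 𝒜1 we assume the following.

**𝒜2′.** We have $X_n=X(\xi_n)$ and $Z_n=Z(\xi_n)$, with $\mathbb E_\xi\{\|X_1\|^l\|Z_1\|^lV(\xi_1)\}\le cV(\xi)$ for $l=1,2$.

**𝒜3.** We have $W_{n+1}=W_n+\gamma U_{n+1}$. The sequences $\{U_n\}$ and $\{w_n\}$ are zero mean and white, with covariance $\mathbf Q_U$ and variance $\sigma_w^2$. The three processes $\{U_n\}$, $\{w_n\}$ and $\{\xi_n\}$ are independent.

Let $\Delta_n=\hat W_{n+1}-W_{n+1}$ be the error after $n$ updates, with $\Delta_0$ deterministic. Then

$$\Delta_n^t=\Delta_{n-1}^t(\mathbf I-\mu X_nZ_n^t)+\mu w_nZ_n^t-\gamma U_{n+1}^t \tag{20}$$

Put $\mathbf A=\mathbb E\{Z_1X_1^t\}$, and let $\kappa$ be the smallest real part of an eigenvalue of $\mathbf A$.

### 4.1. Convergence in the mean

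The exact rate requires the initial error to excite a slowest mode. In Reference 1 this condition appears within the proof.

***Theorem 3***

Assume 𝒜1, 𝒜2′ and 𝒜3. Suppose that $\Delta_0^t\mathbf P\ne0$ for an eigenprojection $\mathbf P$ of $\mathbf A^t$ whose eigenvalue has real part $\kappa$. Then, for small enough $\mu$,

$$\lim_{n\to\infty}-\frac1n\log\|\mathbb E\{\Delta_n\}\|=\mu\kappa+o(\mu) \tag{21}$$

*Proof.* See Appendix B. □

### 4.2. Second order statistics

Define $\boldsymbol\Pi_0=\Delta_0\Delta_0^t$ and

$$\boldsymbol\Pi_{n+1}=(\mathbf I-\mu\mathbf A)\boldsymbol\Pi_n(\mathbf I-\mu\mathbf A)^t+\mu^2\sigma_w^2\,\mathbb E\{Z_1Z_1^t\}+\gamma^2\mathbf Q_U \tag{22}$$

The moment condition on $Z_1$ below is not listed in Reference 1. We use it to bound the contribution of the additive noise.

***Theorem 4***

Assume 𝒜1, 𝒜2′, 𝒜3, $\kappa>0$ and $\mathbb E\{\|Z_1\|^2V(\xi_1)\}<\infty$. Let $Y_n=Y(\xi_n)$ and $G_n=G(\xi_n)$, where $\sup_\xi\|Y(\xi)\|\|G(\xi)\|/V(\xi)<\infty$, and fix $0<\alpha<2\kappa$. Then, for small enough $\mu$ and uniformly in $n$ and $\gamma$,

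$$\mathbb E\{(\Delta_n^tY_n)(G_n^t\Delta_n)\}-\operatorname{trace}\{\boldsymbol\Pi_n\mathbb E\{Y_1G_1^t\}\}=O(\mu)\Big\{\mu+\frac{\gamma^2}{\mu}+(1-\mu\alpha)^n\Big\} \tag{23}$$

*Proof.* See Appendix B. □

## 5. CONCLUSION

Under 𝒜1 and 𝒜2 and for small step size, the operator that generates the expected products is similar to the direct sum of a matrix $\mathbf I+\mu\mathbf T+O(\mu^2)$ and an operator with rapidly decaying powers. The similarity is within $O(\mu)$ of the identity and comes from one quadratic fixed point equation. This form yields both main theorems of Reference 1, with an error of optimal order in the approximation theorem.

## APPENDIX A

We need two lemmas on bounded operators in a Banach space. Each will be applied once in $\mathscr L_V^\infty$ and once in $\mathbb C^K$. In both applications of the first lemma, $JX$ is the block diagonal part of $X$.

***Lemma 1***

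Let $A$ be a fixed operator. Let $J$ and $\Gamma$ be fixed bounded linear maps from operators to operators such that

$$(\Gamma X)A-A(\Gamma X)=X-JX\qquad\text{for all }X \tag{24}$$

If $B=B(\mu)=O(1)$ then, for small $\mu$, there are $X=B+O(\mu)$ and an invertible $S$ with $S^{\pm1}=1+O(\mu)$ such that

$$A+\mu B=S(A+\mu JX)S^{-1} \tag{25}$$

*Proof.* Put $S=1+\mu\Gamma X$ and $\Psi(X)=B(\Gamma X)-(\Gamma X)(JX)$. Multiplying out and using (24) gives

$$(A+\mu B)S-S(A+\mu JX)=\mu\,[B+\mu\Psi(X)-X]$$

On the ball $\|X-B\|\le1$, the quadratic map $\Psi$ is bounded and Lipschitz, with constants independent of $\mu$. For small $\mu$, the map $X\mapsto B+\mu\Psi(X)$ is therefore a contraction of this ball into itself. Its fixed point satisfies $X=B+O(\mu)$ and makes the right hand side vanish. Finally $S=1+O(\mu)$, so the geometric series gives $S^{-1}=1+O(\mu)$. □

***Lemma 2***

Suppose that $\|A^n\|\le ca^n$ for all $n\ge0$, that $0<a<b$, and that $c\|E\|\le b-a$. Then

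$$\|(A+E)^n-A^n\|\le\frac{c^2\|E\|}{b-a}\,b^n \tag{26}$$

*Proof.* Expand $(A+E)^n$. A term with $k\ge1$ factors $E$ contains $k+1$ powers of $A$, of total exponent $n-k$. Its norm is at most
$$c^{k+1}\|E\|^ka^{n-k}\le c^2\|E\|(b-a)^{k-1}a^{n-k}$$
There are $\binom nk$ such terms, and the binomial theorem gives (26). □

*Proof of Theorem 1. Step 1: separating the slow and fast parts.* Put $\mathscr Q=1-\mathscr P$ and $\mathscr Z=\sum_{n\ge0}(\mathscr T^n-\mathscr P)$. The series converges by (9), and telescoping gives the Poisson equation $(1-\mathscr T)\mathscr Z=\mathscr Z(1-\mathscr T)=\mathscr Q$. Define

$$J\mathscr X=\mathscr P\mathscr X\mathscr P+\mathscr Q\mathscr X\mathscr Q,\qquad \Gamma\mathscr X=\mathscr Z\mathscr X\mathscr P-\mathscr P\mathscr X\mathscr Z \tag{27}$$

Condition (24) holds with $A=\mathscr T$ because, by (8),

$$(\Gamma\mathscr X)\mathscr T-\mathscr T(\Gamma\mathscr X)=(1-\mathscr T)\mathscr Z\mathscr X\mathscr P+\mathscr P\mathscr X\mathscr Z(1-\mathscr T)=\mathscr Q\mathscr X\mathscr P+\mathscr P\mathscr X\mathscr Q$$

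Lemma 1, applied to (10), gives $\mathscr X=\mathscr B+O(\mu)$ and $\mathscr S^{\pm1}=1+O(\mu)$ such that

$$\mathscr T(\mu)=\mathscr S\,[(\mathbf I+\mu\mathbf M)\mathscr P+\mathscr N]\,\mathscr S^{-1} \tag{28}$$

where $\mathbf M\mathscr P=\mathscr P\mathscr X\mathscr P$ and $\mathscr N=\mathscr T-\mathscr P+\mu\mathscr Q\mathscr X\mathscr Q$. By (10) we have $\mathbf M=\mathbf T+O(\mu)$. By (8) we have $\mathscr P\mathscr N=\mathscr N\mathscr P=0$. Hence, for $n\ge1$,

$$\mathscr T(\mu)^n=\mathscr S\,[(\mathbf I+\mu\mathbf M)^n\mathscr P+\mathscr N^n]\,\mathscr S^{-1} \tag{29}$$

Since $(\mathscr T-\mathscr P)^n=\mathscr T^n-\mathscr P$ for $n\ge1$, Lemma 2 applies with $A=\mathscr T-\mathscr P$, $a=\rho$ and $b=\bar\rho$. It gives

$$\mathscr N^n=\mathscr T^n-\mathscr P+O(\mu\bar\rho^{\,n})=O(\bar\rho^{\,n}),\qquad n\ge1 \tag{30}$$

This proves (11) with $\mathscr F(\mu)=\mathscr S(\mathbf I+\mu\mathbf M)\mathscr P\mathscr S^{-1}$ and $\mathscr H(\mu)=\mathscr S\mathscr N\mathscr S^{-1}$.

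The operator $\mathscr S^{-1}\mathscr F(\mu)\mathscr S$ acts as the invertible matrix $\mathbf I+\mu\mathbf M$ on constants and as zero on the kernel of $\mathscr P$. Thus $\mathscr F(\mu)$ has rank $K$, and its non-zero eigenvalues are $1+\mu\lambda$, where $\lambda$ runs over the eigenvalues of $\mathbf M$.

*Step 2: separating the groups.* On the space of matrices satisfying $\mathbf Y=\mathbf P_i\mathbf Y\mathbf P_j$ we have

$$\mathbf Y\mathbf T-\mathbf T\mathbf Y=(\lambda_j-\lambda_i)\mathbf Y+(\mathbf Y\mathbf D_j-\mathbf D_i\mathbf Y)$$

As a map of $\mathbf Y$, the last bracket is the difference of two commuting nilpotent maps, so it is nilpotent. For $i\ne j$, the map $\mathbf Y\mapsto\mathbf Y\mathbf T-\mathbf T\mathbf Y$ is therefore invertible on this space. Let $\Gamma\mathbf X$ be the sum, over $i\ne j$, of the resulting preimages of $\mathbf P_i\mathbf X\mathbf P_j$. Then (24) holds with $A=\mathbf T$ and $J\mathbf X=\sum_i\mathbf P_i\mathbf X\mathbf P_i$.

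Lemma 1 with $B=(\mathbf M-\mathbf T)/\mu$ gives $\mathbf S^{\pm1}=\mathbf I+O(\mu)$ such that $\mathbf S^{-1}\mathbf M\mathbf S$ commutes with every $\mathbf P_i$. The matrices $\tilde{\mathbf P}_i=\mathbf S\mathbf P_i\mathbf S^{-1}$ are thus complementary projections of ranks $m_i$ that commute with $\mathbf M$, and

$$\tilde{\mathbf P}_i=\mathbf P_i+O(\mu),\qquad(\mathbf M-\lambda_i\mathbf I)\tilde{\mathbf P}_i=\mathbf D_i+O(\mu) \tag{31}$$

The $m_i$th power of the last matrix is $O(\mu)$, because $\mathbf D_i^{m_i}=0$. Hence every eigenvalue $\lambda$ of $\mathbf M$ on the range of $\tilde{\mathbf P}_i$ satisfies $|\lambda-\lambda_i|^{m_i}=O(\mu)$. The corresponding numbers $1+\mu\lambda$ form the $i$th group. This proves (12) and shows that the groups are disjoint for small $\mu$.

It follows that $\mathscr P_i(\mu)=\mathscr S\tilde{\mathbf P}_i\mathscr P\mathscr S^{-1}$, which gives (13). Since $\mathscr H(\mu)\mathscr P_i(\mu)=0$, the two expressions for $\mathscr D_i(\mu)$ agree. Finally, for $f_i(\mu)=1+\mu\lambda$, relation (31) gives

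$$\mathscr D_i(\mu)=\mu\,\mathscr S(\mathbf M-\lambda\mathbf I)\tilde{\mathbf P}_i\mathscr P\mathscr S^{-1}=\mu\,[\mathbf D_i\mathscr P+O(\mu^{1/m_i})]$$

Taking the $k$th power proves (14). □

*Proof of Theorem 2.* Only Step 1 above is needed. The case $n=0$ is trivial, so let $n\ge1$. Choose $\beta$ with $\alpha<\beta<-\max_i\operatorname{Re}\lambda_i$. Then $\|e^{t\mathbf T}\|\le ce^{-\beta t}$ for some $c$ and all $t\ge0$.

Apply Lemma 2 with $A=e^{\mu\mathbf T}$, $a=e^{-\mu\beta}$ and $b=1-\mu\alpha$. Here $b-a=(\beta-\alpha)\mu+O(\mu^2)$, while both $\mathbf I+\mu\mathbf M$ and $\mathbf F(\mu)$ equal $A+O(\mu^2)$. Their $n$th powers therefore both equal $A^n+O(\mu b^n)$. For small $\mu$ we also have $\bar\rho\le b$, so (30) gives

$$(\mathbf I+\mu\mathbf M)^n\mathscr P+\mathscr N^n=\mathbf F(\mu)^n\mathscr P+(\mathscr T^n-\mathscr P)+O(\mu b^n)$$

This operator is $O(b^n)$. Since $\mathscr S^{\pm1}=1+O(\mu)$, the conjugation in (29) changes it by $O(\mu b^n)$. This proves (15). □

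## APPENDIX B

*Proof of Theorem 3.* Take $r=1$ and $\mathbf T_1=-XZ^t$, so that $\mathbf T=-\mathbf A^t$ and $\mathbf P=\mathbf P_i$ for some $i$. Write $\mathscr P\mathscr S^{\pm1}\mathscr P=\mathbf L_\pm\mathscr P$, where $\mathbf L_\pm=\mathbf I+O(\mu)$, and put $u^t=\Delta_0^t\mathbf L_+$. By (20), (7), (29) and (30),

$$\mathbb E\{\Delta_n^t\}=\Delta_0^t\,\mathbb E\{\mathbf U_n(\mu)\}=u^t(\mathbf I+\mu\mathbf M)^n\mathbf L_-+O(\bar\rho^{\,n})$$

The matrix $\mathbf L_-$ is invertible. By the Jordan form, the $n$th root of the norm of the leading term therefore converges to the largest modulus among those eigenvalues of $\mathbf I+\mu\mathbf M$ whose eigenprojections do not annihilate $u^t$. Some member of the $i$th group is among them, since $u^t\tilde{\mathbf P}_i=\Delta_0^t\mathbf P_i+O(\mu)\ne0$. By (12) the limit is $1-\mu\kappa+o(\mu)$, which exceeds $\bar\rho$. Taking logarithms proves (21). □

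*Proof of Theorem 4.* Use (3) with $K=N^2$ and factors $(\mathbf I-\mu X_nZ_n^t)\otimes(\mathbf I-\mu X_nZ_n^t)$. Then 𝒜2′ implies 𝒜2, and $\max_i\operatorname{Re}\lambda_i=-2\kappa$. We may take $\mathbf F(\mu)=(\mathbf I-\mu\mathbf A^t)\otimes(\mathbf I-\mu\mathbf A^t)$. Put

$$\Phi=Y\otimes G\in\mathscr L_V^\infty,\qquad q=\mu^2\sigma_w^2\,Z\otimes Z+\gamma^2\operatorname{vect}\{\mathbf Q_U\}$$

Iterate (20) and condition on $\{\xi_n\}$. The cross terms vanish by 𝒜3, and stationarity and (7) give

$$\mathbb E\{(\Delta_n^tY_n)(G_n^t\Delta_n)\}=(\Delta_0\otimes\Delta_0)^t\mathscr P\mathscr T(\mu)^n\Phi+\sum_{k=0}^{n-1}\mathbb E\{q(\xi_1)^t[\mathscr T(\mu)^k\Phi](\xi_1)\} \tag{32}$$

All terms are absolutely integrable, by iteration of (4) and (5) and because $\mathbb E\{\|q(\xi_1)\|V(\xi_1)\}=O(\mu^2+\gamma^2)$.

By (22), replacing each power $\mathscr T(\mu)^k$ in (32) by $\mathbf F(\mu)^k\mathscr P$ gives exactly $\operatorname{trace}\{\boldsymbol\Pi_n\mathbb E\{Y_1G_1^t\}\}$. By (17), this replacement changes the first term by $O(\mu(1-\mu\alpha)^n)$. By (16), it changes the sum by at most

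$$O(\mu^2+\gamma^2)\sum_{k\ge0}[\rho^k+\mu(1-\mu\alpha)^k]=O(\mu^2+\gamma^2)$$

This proves (23). □
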